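# The Optimal Error Floor of Meta-Learning with a Fixed Budget per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit-differentiation methods for meta-learning draw fresh tasks, spend a fixed number $Q$ of gradients and Hessian-vector products on each, and discard them. We ask how far an unlimited supply of tasks can compensate for this limited budget. Let $\kappa$ be the lower-level condition number and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Existing task-by-task analyses guarantee a gradient norm of order $\rho^{Q/2}$ at best. We prove that the optimal dimension-free value under the standard smoothness assumptions is $\rho^{Q}$, up to factors polynomial in $Q$. It is attained with a constant number of stored vectors and bounded variance, by splitting the budget at random between the two inner loops. More generally, for tasks of Hölder order $\alpha\in[1,2]$ the optimal value is $\rho^{\alpha Q}$, and further smoothness does not help. The lower bound holds for all randomized algorithms, with unlimited memory and any number of tasks.

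## 1 Introduction

Optimization-based meta-learning fits shared parameters from which new tasks can be solved well. It is usually posed as a bilevel problem with one lower-level problem per task. Yang, Ma, and Yu (2024) avoid storing the lower-level trajectory by differentiating implicitly. Every outer iteration of their method draws a fresh batch and runs $K$ gradient steps and $N$ conjugate-gradient steps on each task, with $K$ and $N$ fixed. A task thus receives only $Q\approx K+N$ oracle calls, while the number of tasks grows without limit.

How close to stationarity can *any* method get with $Q$ calls per task? The complexity of solving one task does not settle this. A meta-learner needs only the average hypergradient, so its errors may cancel across tasks. It may also learn from earlier tasks how to query later ones, as warm starts attempt to do.

### Contributions

1. We give an algorithm with error floor $\rho^Q$ under the usual Lipschitz-Hessian assumption (Theorem 1). Here and in the next two items we omit factors polynomial in $Q$. Asymptotically, this halves the budget that task-by-task analyses require, even when they use optimal inner solvers.

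2. For tasks of Hölder order $\alpha\in(1,2]$ we lower the floor to $\rho^{\alpha Q}$ (Theorem 2). One extra derivative halves the budget again.

3. We prove matching lower bounds for every $\alpha\in[1,2]$ (Theorem 3). They use two task distributions that are exactly indistinguishable with $Q$ calls per task. This determines the necessary budget, including its leading constant (Corollary 1).

4. In moderate dimension, we show that exponentially many tasks can replace the extra derivative, whereas polynomially many cannot (Theorems 3 and 4).

### Related Work

Grazzi et al. (2020) bound the error of implicit differentiation in terms of the sum of the errors of its two solvers. With optimal solvers this gives $\rho^K+\rho^N\ge2\rho^{Q/2}$. Randomized telescoping (Beatson and Adams 2019; Hu et al. 2023) reduces the *average* cost per task, but its bias is that of the most expensive level used. Randomized Neumann and Chebyshev series appear in Ghadimi and Wang (2018) and Han, Avron, and Shin (2018). Our first estimator couples such a series to the length of the inner loop. Replacing a rectangle of indices by a triangle in this way is the sparse-grid principle of Smolyak (1963). Our second estimator is related in spirit to adjoint error correction (Pierce and Giles 2000).

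Bilevel lower bounds count total calls to one instance (Ji and Liang 2021; Chen, Ji, and Zhang 2025). Under noisy first-order oracles, that count also depends on smoothness (Pan and Yang 2026). For one linear system, Dereziński, Epperly, and Meyer (2026) and Shamir (2026) prove randomized lower bounds using rotated matrices with repeated eigenvalues, following Chewi et al. (2024). These results do not exclude small advantages that accumulate over many tasks.

The closest technique is the determinantal witness method of Childs (2026), which uses measures whose Fourier transforms vanish on low-rank matrices. We use that principle too. Childs applies a determinant of derivatives to the matrix entries and obtains bounds in terms of dimension. We apply a $2\times2$ determinant of derivatives to spectral weights and obtain the exact exponent at a fixed condition number.

## 2 Preliminaries

**Notations.** Norms are Euclidean or operator norms. Fix $0<\mu<L$, $M>0$ and $\alpha\in[1,2]$, and put $\kappa=L/\mu$. Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on these parameters. $T_n$ and $U_n$ are the Chebyshev polynomials of the first and second kind. Throughout, $Q\ge2$.

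### Meta-Learning

A task is a pair $(f,g)$ of functions on $\mathbb R^p\times\mathbb R^q$, drawn from an unknown distribution $\mathcal P$. The objective is
$$F(\theta)=\mathbb E_{\mathcal P}\,f(\theta,\phi^*(\theta)),\qquad \phi^*(\theta)=\arg\min_\phi g(\theta,\phi).$$

**Assumption 1.** Every task satisfies $\mu I\preceq\nabla^2_\phi g\preceq LI$. The quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2_{\theta\phi}g\|$ and $\|\phi^*(\theta)\|$ are at most $M$.

**Assumption 2.** For every task, $\nabla f$, $\nabla^2_{\theta\phi}g$ and $\nabla^2_\phi g$ are $M$-Lipschitz. If $\alpha>1$, their $\phi$-derivatives exist and are $(\alpha-1)$-Hölder in $\phi$ with constant $M$.

For $\alpha=1$ these are the per-task conditions of Yang, Ma, and Yu, with added bounds on $f$ and $\phi^*$. The bound on $\phi^*$ limits how far a fresh task's solution can be from the starting point.

A *call* to a task at $(\theta,\phi)$ returns $f$ and $\nabla f$. At the caller's choice, it also returns either $(g,\nabla g)$ or $(\nabla_\phi^2g\,v,\nabla^2_{\theta\phi}g\,v)$ for a chosen vector $v$.

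**Definition 1.** A *$Q$-call algorithm* draws any finite number $S$ of independent tasks, makes at most $Q$ calls to each, and outputs $\hat\theta$. It may be randomized and adaptive, interleave its calls, and store everything. The *error floor* is
$$\mathcal E_\alpha(Q,q)=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \big(\mathbb E\|\nabla F(\hat\theta)\|^2\big)^{1/2},$$
where $\mathcal P$ satisfies Assumptions 1 and 2. All our bounds hold for every $p\ge1$.

### Main Challenges

Write $H=\nabla^2_\phi g$. The hypergradient is
$$\nabla F(\theta)=\mathbb E\big[\nabla_\theta f-\nabla^2_{\theta\phi}g\,H^{-1}\nabla_\phi f\big]_{\phi=\phi^*(\theta)}.\tag{1}$$
Since $\phi^*$ is $(M/\mu)$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz with $L_F\lesssim1$.

Formula (1) requires two solves, one for $\phi^*$ and one with $H$, and they compete for the same budget. A lower bound faces a different difficulty: unlimited tasks amplify any nonzero statistical advantage, so the advantage must vanish exactly.

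## 3 Methodology

### Hypergradient Estimation

Fix a task and suppress $\theta$. Put
$$\eta=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad X(\phi)=\frac{(L+\mu)I-2H(\phi)}{L-\mu}.$$
Then $\|X\|\le1$ and $\eta H=(1+\rho^2)I-2\rho X$. The identity $1+2\sum_{n\ge1}\rho^nT_n(x)=(1-\rho^2)/(1-2\rho x+\rho^2)$ gives
$$H^{-1}=\frac1\mu\sum_{n\ge0}\pi_nT_n(X),\qquad \pi_0=\kappa^{-1/2},\quad\pi_n=2\kappa^{-1/2}\rho^n\ \ (n\ge1).\tag{2}$$
The weights $\pi_n$ sum to one. The task's hypergradient is therefore $\sum_n\pi_nG_n(\phi^*)$, where
$$G_n(\phi)=\nabla_\theta f(\phi)-\mu^{-1}\nabla^2_{\theta\phi}g(\phi)\,T_n(X(\phi))\,\nabla_\phi f(\phi).$$
Evaluating $G_n(\phi)$ by the three-term recurrence takes $n+2$ calls.

For the lower level we use a constant number $k_0$ of gradient steps, fixed in Lemma 2, followed by the heavy-ball method of Polyak (1964). Starting from $\phi^0=0$,
$$\phi^{k+1}=\begin{cases}\phi^k-L^{-1}\nabla_\phi g(\phi^k),&k<k_0,\\ \phi^k-\eta\nabla_\phi g(\phi^k)+\rho^2(\phi^k-\phi^{k-1}),&k\ge k_0.\end{cases}\tag{3}$$

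### Algorithm Design

Term $n$ has weight about $\rho^n$, so it needs $\phi^*$ only to accuracy $\rho^{Q-n}$. The calls left after evaluating that term are just enough to reach this accuracy.

> **Subroutine 1 (random split).**
> 1. Draw $n\sim\pi$. Set $N=\min\{n,Q-2\}$ and $K=Q-2-N$.
> 2. Compute $\phi^K$ by (3) and return $G_N(\phi^K)$.

> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. Draw a fresh batch $\mathcal B$ and run the subroutine independently on each task at $\theta_t$.
> 2. Let $\widehat G_t$ be the average output, and set $\theta_{t+1}=\theta_t-\widehat G_t/L_F$.

For smoother tasks we use two more devices. First, a quadratic form $w^\top P(X)w$ with $\deg P\le n$ needs only $\lceil n/2\rceil$ products with $X$ (Golub and Meurant 2010). Given $v\neq0$, draw $z$ uniformly from the unit sphere and set
$$w=z+v/\|v\|,\qquad \xi=\tfrac q2\|v\|\,\big(w^\top P(X)w\big)\,z.\tag{4}$$
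Set $\xi=0$ if $v=0$. Terms odd in $z$ have mean zero and $\mathbb Ezz^\top=I/q$, so
$$\mathbb E\xi=P(X)v,\qquad\|\xi\|\le2q\|P(X)\|\|v\|.$$
This gives an unbiased estimate $\widehat G_n(\phi)$ of $G_n(\phi)$, of norm $O(q)$, from $\lceil n/2\rceil+2$ calls.

Second, we predict steps of (3) that we cannot afford to run. Let $d_k=\phi^k-\phi^{k-1}$. Freezing the Hessian at $\phi^m$ predicts $d_{m+r}$ to be
$$\tilde d_{m,r}=\rho^rU_r(X(\phi^m))\,d_m-\rho^{r+1}U_{r-1}(X(\phi^m))\,d_{m-1}.\tag{5}$$
By (4), stopping $j$ steps before $K$ leaves enough calls to estimate the step $j$ places after $K$.

> **Subroutine 2 (random split with prediction, $\alpha>1$).**
> 1. Draw $n\sim\pi$ and set $K=Q-2-\lceil n/2\rceil$. If $K<0$, return $0$.
> 2. Set $J=\max\{K-k_0-1,0\}$. Draw $j$ uniformly from $\{0,\dots,J\}$ and compute $\phi^{K-j}$.
> 3. If $j=0$, return $(J+1)\widehat G_n(\phi^K)$.
> 4. Otherwise choose one of the two signed terms of $\tilde d_{K-j,2j}$ by a fair coin. Let $\xi$ be twice its estimate from (4).
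> 5. Draw a uniform sign $\sigma$. With $\tau=q^{-\alpha/(\alpha-1)}$, return $(J+1)\sigma\tau^{-1}\widehat G_n(\phi^{K-j}+\sigma\tau\xi)$.

Step 5 is a one-point derivative estimate (Flaxman, Kalai, and McMahan 2005). The total cost is at most $(K-j)+j+\lceil n/2\rceil+2=Q$ calls.

## 4 Convergence Analysis

Assumptions 1 and 2 hold throughout. Proofs are in the appendices.

**Theorem 1.** Algorithm 1 with Subroutine 1 makes at most $Q$ calls per task, stores $O(p+q)$ numbers, and satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\lesssim\frac1T+\frac1{|\mathcal B|}+\big(Q^4\rho^Q\big)^2.$$

**Theorem 2.** If $\alpha>1$, Algorithm 1 with Subroutine 2 makes at most $Q$ calls per task and satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\lesssim\frac1T+\frac{Q^2q^{(4\alpha-2)/(\alpha-1)}}{|\mathcal B|}+\big(Q^{10}\rho^{\alpha Q}\big)^2.$$

Both exponents are optimal.

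**Theorem 3.** Let $\alpha\in[1,2]$.

(a) If $q\ge8Q+12$, then
$$\mathcal E_\alpha(Q,q)\gtrsim Q^{-2}\rho^{2Q}\min\{q,\rho^{-2Q}\}^{1-\alpha/2}.$$

(b) If $S\ge2$ and $q\ge CQ\log S$, then for every $Q$-call algorithm with $S$ tasks there is a distribution on which
$$\big(\mathbb E\|\nabla F(\hat\theta)\|^2\big)^{1/2}\gtrsim(Q\log S)^{-\alpha}\rho^{\alpha Q}.$$

Call $\hat\theta$ an *$\epsilon$-solution* if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$.

**Corollary 1.** For every $\alpha\in[1,2]$,
$$Q^{-2}\rho^{\alpha Q}\lesssim\sup_q\mathcal E_\alpha(Q,q)\lesssim Q^{10}\rho^{\alpha Q}.$$
As $\epsilon\to0$, the smallest budget per task that yields an $\epsilon$-solution in every dimension is
$$\frac{\log(1/\epsilon)}{2\alpha\log(1/\rho)}+O\big(\log\log(1/\epsilon)\big).$$

For $\alpha=1$, Theorem 1 attains this budget with $T$ and $|\mathcal B|$ of order $1/\epsilon$. By Theorem 3(b), algorithms using $\mathrm{poly}(1/\epsilon)$ tasks need it already in dimension $O(\log^2(1/\epsilon))$.

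**Remark 1.** Theorem 1 of Yang, Ma, and Yu states a bound $O(1/T)+O(1/|\mathcal B|)$ with no floor. Our hard tasks satisfy their assumptions, so no algorithm has such a guarantee with $K$ and $N$ independent of the dimension and the target accuracy. Their Lemma 4 contains a term of order $\sigma_{g1}^2/\mu^2$ that does not shrink with the batch size. That term is missing from their final bound.

Theorem 3 reaches $\rho^{\alpha Q}$ only when the dimension is large or the number of tasks is limited. For $\alpha<2$, some condition of this kind is necessary.

**Theorem 4.** For every $q$, $\ \mathcal E_1(Q,q)\lesssim qQ^2\rho^{2Q}$.

Thus, if $q\ge8Q+12$ is polynomial in $Q$ and tasks are unlimited, the floor is $\rho^{2Q}$ up to polynomial factors for every $\alpha$.

## 5 Conclusion

With $Q$ calls per task, the optimal dimension-free error floor is $\rho^{\alpha Q}$ up to polynomial factors. Under the standard assumptions, a random split of the budget attains it with no loss in the order of memory or variance.

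These results are theoretical, and we have not optimized the polynomial factors or the dependence of the constants on $\mu,L,M$. The estimators for Theorems 2 and 4 have large variance and serve to identify the limits. For $\alpha=1$ and intermediate dimensions, our bounds leave a gap between $\sqrt q\,\rho^{2Q}$ and $q\rho^{2Q}$.

# Technical Appendices

**Outline.** Appendix A fixes notation. Appendix B proves the upper bounds. Appendix C proves the lower bounds and Corollary 1.

## A Notations

Write $e_k=\phi^k-\phi^*$, and let $D$ denote differentiation. For a complex measure, $\|\nu\|$ is its total variation norm.

If $X$ is symmetric and $\|X\|\le1$, then $\|T_r(X)\|\le1$ and $\|U_r(X)\|\le r+1$. With $U_{-1}=0$, the recurrence $y_{r+1}=2Xy_r-y_{r-1}+s_r$ has the solution
$$y_r=U_r(X)y_0-U_{r-1}(X)y_{-1}+\sum_{j<r}U_{r-1-j}(X)s_j.\tag{6}$$

## B Proofs of the Upper Bounds

### B.1 Technical Lemmas

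Lemma 1 controls the regularity of each term of the series.

**Lemma 1.** $G_n$ is bounded by $C$ and is $C(n+1)^2$-Lipschitz. If $\alpha>1$, then $DG_n$ is $(\alpha-1)$-Hölder with constant $C(n+1)^4$.

*Proof.* Differentiate $T_{r+1}(X)=2XT_r(X)-T_{r-1}(X)$ in a direction $E$ of norm one. The derivative obeys the same recurrence with forcing $2ET_r(X)$. It equals $0$ at $r=0$ and $E$ at $r=1$. By (6),
$$\|DT_n(X)\|\le n+2\sum_{r=1}^{n-1}(n-r)=n^2.$$
The second derivative has zero initial values and forcing of norm at most $4r^2$. Hence $\|D^2T_n(X)\|\le4\sum_{r<n}(n-r)r^2\le n^4$.

These bounds hold on the convex set of symmetric contractions. The claims follow from the product and chain rules, since a bounded Lipschitz map is also $(\alpha-1)$-Hölder. ∎

Lemma 2 bounds the errors of the inner loop and of the prediction (5).

**Lemma 2.** There is a constant $k_0\ge1$ such that:

(a) $\|e_k\|\lesssim(k+1)\rho^k$ for all $k$.

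(b) If $k_0<m\le K$ and $0\le r\le2K$, then $\|d_{m+r}-\tilde d_{m,r}\|\lesssim K^4\rho^{2m+r}$.

*Proof.* (a) Gradient steps contract the error by $1-1/\kappa$. Given $\delta>0$, choose $k_0$ so that $M(1-1/\kappa)^{k_0-1}\le\delta$. For $k\ge k_0$,
$$e_{k+1}=2\rho X_ke_k-\rho^2e_{k-1},$$
where $X_k$ is the average of $X$ on the segment $[\phi^*,\phi^k]$. So $y_r=\rho^{-r}e_{k_0+r}$ satisfies (6) with $X=X(\phi^*)$, $\|y_0\|,\|y_{-1}\|\le\delta$ and $\|s_j\|\le C\rho^j\|y_j\|^2$.

If $\|y_j\|\le3\delta(j+1)$ for all $0\le j<r$, then
$$\|y_r\|\le(r+1)\Big(2\delta+9C\delta^2\sum_{j\ge0}(j+1)^2\rho^j\Big)\le3\delta(r+1)$$
for a small enough constant $\delta$. Induction proves (a).

(b) Subtracting consecutive updates gives $d_{k+1}=2\rho X_k'd_k-\rho^2d_{k-1}$ for $k>k_0$, where $X'_k$ is the average of $X$ on $[\phi^{k-1},\phi^k]$. Apply (6) to $y_j=\rho^{-j}d_{m+j}$, with $X=X(\phi^m)$ and $s_j=2(X'_{m+j}-X)y_j$.

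By (a), both $\|X'_{m+j}-X\|$ and $\|y_j\|$ are $O(K\rho^m)$. The sum in (6) is therefore $O(K^4\rho^{2m})$. The other two terms add up to $\rho^{-r}\tilde d_{m,r}$. ∎

Lemma 3 shows that the predicted steps correct a smooth function of the iterate.

**Lemma 3.** Let $\alpha>1$, and let $Dh$ be bounded by $L_h$ and $(\alpha-1)$-Hölder with constant $L_h$. For $K\ge0$ and $J=\max\{K-k_0-1,0\}$,
$$\Big\|h(\phi^*)-h(\phi^K)-\sum_{j=1}^JDh(\phi^{K-j})\,\tilde d_{K-j,2j}\Big\|\lesssim L_h(K+1)^5\rho^{\alpha K}.$$

*Proof.* We have $\phi^*-\phi^K=\sum_{j=1}^Jd_{K+j}-e_{K+J}$ and $\|e_{K+J}\|\lesssim(K+1)\rho^{2K}$. Taylor's formula and Lemma 2(a) give
$$h(\phi^*)=h(\phi^K)+\sum_{j=1}^JDh(\phi^K)d_{K+j}+O\big(L_h(K+1)^2\rho^{\alpha K}\big).$$
Moving the derivative in term $j$ from $\phi^K$ to $\phi^{K-j}$ costs at most
$$CL_h(K\rho^{K-j})^{\alpha-1}K\rho^{K+j}\le CL_hK^2\rho^{\alpha K},$$
because $\alpha\le2$. Replacing $d_{K+j}$ by $\tilde d_{K-j,2j}$ costs $O(L_hK^4\rho^{2K})$ by Lemma 2(b). Sum over $j$. ∎

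Lemma 4 is the standard descent estimate.

**Lemma 4.** Suppose that, for every task and every $\theta$, the subroutine has bias at most $\beta$ and second moment at most $V$. Then Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{4ML_F}T+\frac V{|\mathcal B|}+\beta^2.$$
In particular, $\mathcal E_\alpha(Q,q)\le\beta$ if $V<\infty$ and the subroutine uses at most $Q$ calls.

*Proof.* Smoothness gives
$$2L_F\big(F(\theta_{t+1})-F(\theta_t)\big)\le-\|\nabla F(\theta_t)\|^2+\|\widehat G_t-\nabla F(\theta_t)\|^2.$$
The last term has mean at most $\beta^2+V/|\mathcal B|$. Sum over $t$ and use $|F|\le M$. For the second claim, output a uniformly random iterate and let $T,|\mathcal B|\to\infty$. ∎

### B.2 Proof of Theorem 1

The output of Subroutine 1 is bounded by $C$. By Lemmas 1 and 2(a), its bias is at most
$$C\sum_{n\le Q-2}\rho^n(n+1)^2\,Q\rho^{Q-2-n}+C\sum_{n>Q-2}\rho^n\lesssim Q^4\rho^Q.$$
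Apply Lemma 4. Both (3) and the Chebyshev recurrence keep only their last two vectors, and the batch can be processed one task at a time. ∎

### B.3 Proof of Theorem 2

Fix $n\le2Q-4$, so that $K\ge0$. Take $h=G_n$ and $L_h=CQ^4$. For $j\ge1$, the vector in Step 4 satisfies $\mathbb E\xi=\tilde d_{K-j,2j}$ and $\|\xi\|\lesssim qK^2\rho^{K}$. Taylor's formula and $\tau^{\alpha-1}q^\alpha=1$ give
$$\mathbb E\big[\sigma\tau^{-1}\widehat G_n(\phi^{K-j}+\sigma\tau\xi)\big]=Dh(\phi^{K-j})\,\tilde d_{K-j,2j}+O\big(L_hK^4\rho^{\alpha K}\big).$$
Average over $j$ and use Lemma 3. Given $n$, the mean output is $G_n(\phi^*)+O(Q^9\rho^{\alpha K})$. Moreover,
$$\pi_n\rho^{\alpha K}\lesssim\rho^{\alpha Q+n(1-\alpha/2)}\le\rho^{\alpha Q}.$$
The indices $n>2Q-4$ have total weight $O(\rho^{2Q})$. The bias is thus $O(Q^{10}\rho^{\alpha Q})$. The output has norm $O(Qq/\tau)$, and Lemma 4 applies. ∎

### B.4 Proof of Theorem 4

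We guess $\phi^*$ and correct the weight of the guess by a Jacobian, as in the Kac–Rice formula.

Draw $n\sim\pi$, set $K=Q-2-\lceil n/2\rceil$, and return $0$ if $K<0$. Square the scalar series (2), keep the products $T_aT_b$ with $a+b\le2K$, and multiply by $L^2$. This gives a polynomial $P$ of degree at most $2K$ with
$$|t^2P(t)/L^2-1|\le\delta_K:=C(K+1)\rho^{2K}\qquad(\mu\le t\le L).$$
If $q\delta_K>1/4$, return $0$. The error in $G_n(\phi^*)$ is then $O(1)=O(q\delta_K)$.

Otherwise, draw $x,w\in\mathbb R^q$ independently from the standard Gaussian density $\varphi$. Let $\varrho$ be the uniform density on the centered ball of radius $\rho^{2Q}$. Return
$$\frac{\varrho(\nabla_\phi g(x))}{\varphi(x)}\cdot L^q\exp\Big(\tfrac12w^\top\big(I-P(H(x))\big)w\Big)\cdot\widehat G_n(x).$$
The first call for $\widehat G_n(x)$ also supplies $\nabla_\phi g(x)$, and the quadratic form takes $K$ calls. The total is at most $Q$.

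Given $x$, the middle factor has mean
$$L^q\det P(H(x))^{-1/2}=\big(1+O(q\delta_K)\big)\det H(x).$$
Since $\nabla_\phi g$ is a diffeomorphism of $\mathbb R^q$, the function $\varrho(\nabla_\phi g(x))\det H(x)$ is a probability density. It is supported within $\rho^{2Q}/\mu$ of $\phi^*$. So the mean output given $n$ is
$$G_n(\phi^*)+O\big(q\delta_K+(n+1)^2\rho^{2Q}\big).$$
As $\pi_n\delta_K\lesssim Q\rho^{2Q}$, the total bias is $O(qQ^2\rho^{2Q})$.

The first and third factors are bounded in terms of $q$ and $Q$. The middle factor has second moment at most $L^{2q}2^{q/2}$, because $P(H)\succeq\frac34I$. Apply Lemma 4. ∎

## C Proofs of the Lower Bounds

### C.1 Technical Lemmas

An *instance* is a pair $(A,B)$, where $A$ is a symmetric $q\times q$ matrix and $B=[u,b]\in\mathbb R^{q\times2}$. It is *valid* if $\mu I\preceq A\preceq LI$ and $\|B\|\le1$. For a valid instance put $\zeta=u^\top A^{-1}b$.

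A *test* $a(A,B)$ is the acceptance probability of an algorithm that reads $B$ and makes $Q$ adaptive products with $A$. A complex measure $\nu$ on instances is *invisible* if $\int a\,d\nu=0$ for every test.

Lemma 5 reduces the problem to hiding the phase $\omega\zeta$.

**Lemma 5.** Let $\omega\ge1$ and $\chi\in\{\cos,\sin\}$. Let $P_\pm$ be laws on valid instances with $\mathbb E_\pm\chi(\omega\zeta)=\bar\chi\pm\Delta$, where $\Delta>0$. Suppose $|\mathbb E_+a-\mathbb E_-a|\le1/(2S)$ for every test. Then every $Q$-call algorithm with $S$ tasks has
$$\big(\mathbb E\|\nabla F(\hat\theta)\|^2\big)^{1/2}\gtrsim\omega^{-\alpha}\Delta$$
on one of two task distributions determined by $P_\pm$, $\omega$ and $\chi$.

*Proof.* It suffices to use one coordinate of $\theta$. With $\gamma=\mu M$, associate to $(A,B)$ the task
$$g=\tfrac12\phi^\top A\phi-\gamma b^\top\phi,\qquad f=c\,\omega^{-1-\alpha}\Big[\big(\chi(\omega u^\top\phi/\gamma)-\bar\chi\big)\sin\omega\theta+\Delta\cos\omega\theta\Big].$$
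Derivatives of $f$ of order $l\le3$ are $O(c\,\omega^{l-1-\alpha})$. At distance $r$, its second derivatives therefore differ by
$$O\big(c\min\{\omega^{1-\alpha},\omega^{2-\alpha}r\}\big)=O(c\,r^{\alpha-1}).$$
Both assumptions hold for a small constant $c$.

Since $\phi^*=\gamma A^{-1}b$, the two objectives satisfy $F'_\pm(\theta)=c\,\omega^{-\alpha}\Delta(\pm\cos\omega\theta-\sin\omega\theta)$. Hence, for every $\theta$,
$$F'_+(\theta)^2+F'_-(\theta)^2=2c^2\omega^{-2\alpha}\Delta^2.\tag{7}$$

Given $B$, a call can be answered with one product with $A$. Switch the tasks from $P_+$ to $P_-$ one at a time, treating the other tasks as internal randomness. This shows that the two laws of $\hat\theta$ are within total variation distance $1/2$. Integrate (7) against their common part, which has mass at least $1/2$. ∎

Lemma 6 gives a criterion for invisibility. We use the inner product
$$\langle(Z,Y),(A,B)\rangle=\tfrac12\operatorname{tr}ZA+\operatorname{tr}Y^\top B$$
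and the cone $\mathcal Z=\{(Z,Y):Z=Z^\top,\ \operatorname{rank}Z\le2Q\}$. A matrix $\Gamma$ acts on $x=(A,B)$ by $\Gamma\cdot x=(\Gamma A\Gamma^\top,\Gamma B)$.

**Lemma 6.** Let $\nu$ be a compactly supported complex measure that is invariant under orthogonal matrices. Let $\Gamma$ be a standard Gaussian $q\times q$ matrix. If
$$\int\mathbb E\,e^{\langle z,\Gamma\cdot x\rangle}\,d\nu(x)=0\tag{8}$$
for all sufficiently small $z\in\mathcal Z$, then $\nu$ is invisible.

*Proof.* (i) *Removing the Gaussian matrix.* By polar decomposition and invariance, we may replace $\Gamma$ in (8) by $(\Gamma\Gamma^\top)^{1/2}$. The action $\mathcal M$ of this matrix is almost surely self-adjoint and positive definite, and it preserves $\mathcal Z$.

The exponent in (8) grows at most quadratically in $\Gamma$, so for small $z$ we may expand in powers of $z$. This gives
$$\Big\langle\mathbb E[\mathcal M^{\otimes l}]\,z^{\otimes l},\int x^{\otimes l}d\nu\Big\rangle=0\qquad(z\in\mathcal Z,\ l\ge0).$$
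The operator $\mathbb E[\mathcal M^{\otimes l}]$ is positive definite. It maps the finite-dimensional space $\operatorname{span}\{z^{\otimes l}:z\in\mathcal Z\}$ into itself, and hence onto itself. Thus $\int\langle z,x\rangle^ld\nu=0$ for all $l$ and all $z\in\mathcal Z$. By compact support, the Fourier transform of $\nu$ vanishes on $\mathcal Z$.

(ii) *Fixed queries.* For $V,W\in\mathbb R^{q\times Q}$,
$$\operatorname{tr}W^\top AV=\tfrac12\operatorname{tr}\big[(VW^\top+WV^\top)A\big],$$
and $VW^\top+WV^\top$ has rank at most $2Q$. For fixed $V$, the image of $\nu$ under $(A,B)\mapsto(AV,B)$ therefore has zero Fourier transform and is the zero measure.

(iii) *Adaptive queries.* Condition on the random seed. The test is then given by $Q$ Borel query rules and an output rule with values in $[0,1]$.

If the queries lie in a fixed countable set, split the test according to its query sequence $V$. Each piece is a function of $(AV,B)$ and has integral zero by (ii).

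If all the rules are continuous, round each query to $\delta\mathbb Z^q$. The output converges pointwise as $\delta\to0$, so bounded convergence applies.

In general, apply the theorems of Lusin and Tietze to each rule, using the measure that $|\nu|$ induces on its input. This gives continuous rules that produce the same transcript and output outside a set of arbitrarily small $|\nu|$-measure. The integral is again zero. ∎

We now construct invisible measures. For the rest of this appendix, set
$$n=2Q+2,\qquad\Lambda=\rho^{-n},\qquad t_j=\tfrac{L+\mu}2-\tfrac{L-\mu}2\cos\tfrac{j\pi}n\quad(0\le j\le n).$$
Let $\lambda_j$ be the Lagrange weights for which
$$P(0)=\sum_j\lambda_jP(t_j)\qquad(\deg P\le n).\tag{9}$$
They sum to one, and $\lambda_j$ has sign $(-1)^j$. Applying (9) to the shifted Chebyshev polynomial gives $\sum_j|\lambda_j|=T_n\big(\frac{L+\mu}{L-\mu}\big)\le\Lambda$.

Take integers $m=(m_0,\dots,m_n)$ with $m_j\ge2$ and $|m|:=\sum_j m_j\le q$. Take also positive definite $2\times2$ matrices $\Sigma=(\Sigma_0,\dots,\Sigma_n)$. Define an instance as follows:

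- $A_m=\operatorname{diag}(t_0I_{m_0},\dots,t_nI_{m_n},0_{q-|m|})$.
- $B_\Sigma$ has $\Sigma_j^{1/2}$ in the first two rows of block $j$, and zeros elsewhere.

Let $\mathsf H_{m,\Sigma}$ be the law of $O\cdot(A_m,B_\Sigma)$ for a Haar orthogonal matrix $O$, and put
$$\zeta(\Sigma)=\sum_j(\Sigma_j)_{12}/t_j.$$
If $|m|=q$ and $\sum_j\Sigma_j\preceq I$, these instances are valid and $u^\top A^{-1}b=\zeta(\Sigma)$.

For a smooth function $\psi$ compactly supported on positive definite tuples, define a complex measure and a differential operator by
$$[m,\psi]=\int\mathsf H_{m,\Sigma}\,e^{i\omega\zeta(\Sigma)}\psi(\Sigma)\,d\Sigma,\qquad \mathcal L_j=\frac{t_j^2}{\omega^2}\big(4\partial_{11}\partial_{22}-\partial_{12}^2\big).$$
The derivatives act on the three free entries of $\Sigma_j$. Let $\mathbf 1_j$ be the $j$th unit vector. Lemma 7 is the central identity.

**Lemma 7.** Let $m_j\ge4$ for all $j$.

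(a) If $|m|\le q$, then $[m,\psi]-\sum_j\lambda_j[m-2\mathbf 1_j,\mathcal L_j\psi]$ is invisible.

(b) If $|m|=q+2$, then $\sum_j\lambda_j[m-2\mathbf 1_j,\psi-\mathcal L_j\psi]$ is invisible.

*Proof.* Fix a small $(Z,Y)\in\mathcal Z$. Put $y(t)=\det(I-tZ)$ and $R(t)=Y^\top(I-tZ)^{-1}Y$. The matrix $\Gamma O$ is standard Gaussian. Integrating over its columns shows that the transform in (8) of $\mathsf H_{m,\Sigma}$ is
$$\Phi_m(\Sigma)=\prod_jy(t_j)^{-m_j/2}\exp\big(\tfrac12\operatorname{tr}R(t_j)\Sigma_j\big).$$
Use this formula to define $\Phi_m$ also when $|m|>q$. We have $\Phi_{m-2\mathbf 1_j}=y(t_j)\Phi_m$. Since $\deg y\le2Q$ and $y(0)=1$, (9) gives
$$\sum_j\lambda_j\Phi_{m-2\mathbf 1_j}=\Phi_m.\tag{10}$$

Next let $\Omega=i\omega\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Direct differentiation shows that $\mathcal L_j$ multiplies $\Phi_me^{i\omega\zeta}$ by $\omega^{-2}\det(t_jR(t_j)+\Omega)$. By the Schur complement formula,
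$$y(t)\det\big(tR(t)+\Omega\big)=\det\begin{pmatrix}I-tZ&Y\\-tY^\top&\Omega\end{pmatrix}.$$
The coefficient of $t$ in this block matrix has rank at most $2Q+2=n$. The determinant is therefore a polynomial of degree at most $n$. Its value at zero is $\det\Omega=\omega^2$, so (9) gives
$$\sum_j\lambda_j\mathcal L_j\big(\Phi_{m-2\mathbf 1_j}e^{i\omega\zeta}\big)=\Phi_me^{i\omega\zeta}.\tag{11}$$

Multiply (11) by $\psi$ and integrate by parts twice. This proves (8) for the measure in (a). For (b), first replace $\Phi_m$ on the right of (11) using (10). Lemma 6 applies in both cases. ∎

Lemma 8 supplies the densities to which we apply this identity.

**Lemma 8.** There is a constant $C_0\ge1$ with the following property. For every $\ell\ge1$, some smooth probability density $\psi$, compactly supported in $\{\Sigma_j\succ0,\ \sum_j\Sigma_j\preceq I\}$, satisfies
$$\|\mathcal L_{j_1}\cdots\mathcal L_{j_\ell}\psi\|_{L^1}\le(C_0n\ell/\omega)^{2\ell}$$
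for all $\omega>0$ and all $j_1,\dots,j_\ell$.

*Proof.* Fix a smooth density compactly supported on the $2\times2$ matrices strictly between $0$ and $I$. Let $\psi_1$ be the joint density of $n+1$ independent draws, each divided by $(n+1)\ell$. Scaling gives $\|\mathcal L_j\psi_1\|_{L^1}\le(C_0n\ell/\omega)^2$. Let $\psi$ be the $\ell$-fold convolution of $\psi_1$, and apply one operator to each factor. ∎

### C.2 Proof of Theorem 3

**(a)** Let $s=\lfloor q/(4(n+1))\rfloor\ge1$. Draw $m_1,\dots,m_n$ independently and uniformly from $\{4,6,\dots,2s+2\}$, and set $m_0=q+2-\sum_{j\ge1}m_j$. Then $m_0\ge4$. Take $\psi$ from Lemma 8 with $\ell=1$, and define
$$\nu=\mathbb E_m\sum_j\lambda_j\,[m-2\mathbf 1_j,\ \psi-\mathcal L_j\psi].$$
This measure is supported on valid instances, and it is invisible by Lemma 7(b). Since $\int\mathcal L_j\psi=0$,
$$\int e^{-i\omega\zeta}\,d\nu=\sum_j\lambda_j=1.\tag{12}$$

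The laws of $m-2\mathbf 1_j$ and $m-2\mathbf 1_0$ differ by at most $2/s$ in total variation norm. Replace the former by the latter in the terms with $\psi$ alone, and use $\sum_j\lambda_j=1$. This gives
$$\|\nu\|\le1+2\Lambda/s+\Lambda(C_0n/\omega)^2.\tag{13}$$
Put $w=\min\{s,\Lambda\}$ and $\omega=C_0n\sqrt w$. Then $\|\nu\|\le4\Lambda/w$.

By (12), either $\int\cos(\omega\zeta)\,d\operatorname{Re}\nu\ge\frac12$ or $\int\sin(\omega\zeta)\,d\operatorname{Im}\nu\ge\frac12$. The corresponding real measure is invisible, so it has total mass zero. Its Jordan decomposition has the form $\beta(P_+-P_-)$, with probability laws $P_\pm$ and $0<\beta\le\|\nu\|/2$.

Every test has the same mean under $P_+$ and $P_-$, and $\Delta\ge1/(4\beta)\ge w/(8\Lambda)$. Lemma 5 applies for every $S$, so
$$\mathcal E_\alpha(Q,q)\gtrsim n^{-\alpha}\,w^{1-\alpha/2}\,\Lambda^{-1}.$$
Finally, $\Lambda^{-1}=\rho^{2Q+2}$ and $w\gtrsim\min\{q,\rho^{-2Q}\}/Q$. This proves (a).

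**(b)** Put $\ell=\lceil\log_4(12S)\rceil$, $\delta=4^{-\ell}$ and $\omega=2C_0n\ell\sqrt\Lambda$. Since $q\ge CQ\log S$, we can choose $m$ with $|m|=q$ and all $m_j\ge2\ell+2$. Take $\psi$ from Lemma 8 and let $P_0=\int\mathsf H_{m,\Sigma}\,\psi(\Sigma)\,d\Sigma$.

Apply Lemma 7(a) $\ell$ times. The resulting measures involve singular matrices, on which tests are still defined and bounded by one. For every test $a$ we obtain
$$\big|\mathbb E_0[a\,e^{i\omega\zeta}]\big|\le\Lambda^\ell(C_0n\ell/\omega)^{2\ell}=\delta.$$
The same bound holds at frequency $2\omega$. In particular, $|\mathbb E_0\cos\omega\zeta|\le\delta$ and $|\mathbb E_0\cos2\omega\zeta|\le\delta$.

Let $P_\pm$ be the probability laws proportional to $(1\pm\cos\omega\zeta)P_0$. Then $|\mathbb E_\pm a-\mathbb E_0a|\le2\delta/(1-\delta)\le3\delta$, so
$$|\mathbb E_+a-\mathbb E_-a|\le6\delta\le\frac1{2S}.$$
Also,
$$\pm\mathbb E_\pm\cos\omega\zeta\ge\frac{1/2-3\delta/2}{1+\delta}\ge\frac14,$$
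so $\Delta\ge1/4$. Lemma 5 gives a lower bound of order $\omega^{-\alpha}\gtrsim(Q\log S)^{-\alpha}\rho^{\alpha Q}$. ∎

**Remark 2.** Taking $\omega=1$ in (13) gives $\Delta\gtrsim Q^{-2}\rho^{2Q}$. In that case $g$ is quadratic, and each derivative of $f$ is bounded independently of $Q$. Smoothness beyond $\alpha=2$ therefore cannot improve the exponent.

### C.3 Proof of Corollary 1

Theorems 1 and 2 give the upper bound on the floor as $T,|\mathcal B|\to\infty$. Theorem 3(a) with $q\ge\max\{8Q+12,\rho^{-2Q}\}$ gives the lower bound. Thus
$$\log\sup_q\mathcal E_\alpha(Q,q)=-\alpha Q\log(1/\rho)+O(\log Q).$$
Comparing this with $\log\sqrt\epsilon$ gives the stated budget. ∎
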